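# Boosting with Short Lessons

Claude

*Autonomous unpublished manuscript*

## Abstract

A person can study only a few examples, so a booster that uses people as weak learners must give each of them a short lesson. We ask how many learners it takes to make up for this. Our learner is a black box that minimizes its mistakes on at most $m$ unweighted, unrepeated, correctly labeled examples. It chooses from an unknown class of VC dimension at most $d$ that has edge $\gamma$ on every reweighting of the data. Random lessons are known to suffice when $m$ is of order $d/\gamma^2$. For shorter lessons the answer is governed by
$$\Lambda=\max\Big\{2,\ \min\Big\{\frac{d}{\gamma^2m},\frac1\gamma\Big\}\Big\}.$$
If $m\ge Cd$, then $\Lambda^{O(d)}$ learners per round, up to a logarithmic factor, reach training error $\epsilon$ on any training set of size at least $4m^2/\epsilon$. Conversely, once $d$ and $\Lambda$ exceed an absolute constant, every booster with at most $\Lambda^{2^{cd}}$ training examples needs $\gamma\Lambda^{\Omega(d)}$ learners in the worst case to bring its test error below $0.4$. Some doubly exponential limit on the data is necessary here. Finally, for large $d$ and small $\gamma$, the shortest lessons with which a plain vote can always reach arbitrarily small error have length $\Theta((d/\gamma)\ln(1/\gamma))$.

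## 1. How short can a lesson be?

Pareek & Ravikumar (2013) ran a boosting algorithm whose weak learners were people. This restricted what the algorithm could show them. It avoided weights, repeated examples and altered labels, since a person might misread any of these. It knew nothing about the rules a person would consider. Above all, each worker saw only 5 to 20 training examples, and the outcome depended strongly on that number.

The usual justification for training a weak learner on a subsample is uniform convergence. It requires about $d/\gamma^2$ examples, where $d$ measures the learner's repertoire of rules and $\gamma$ is the advantage of the best rule over guessing. On a smaller subsample, a useless rule can look better than a good one by chance. An experimenter cannot lengthen a person's attention span, but can hire more people. Can a larger crowd compensate for shorter lessons, and at what rate?

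We answer this for idealized learners that minimize their mistakes on the lesson. Throughout, $C$ is a large and $c$ a small absolute constant. Our contributions are the following.

(a) For $m\ge Cd$ and at least $4m^2/\epsilon$ training examples, we give a booster that respects all the restrictions above. It reaches training error $\epsilon$ with $\Lambda^{O(d)}$ learners per round, up to a logarithmic factor (Theorem 2.4).

(b) We show that the exponent is optimal up to a constant factor, for large $d$ and $\Lambda$ and at most $\Lambda^{2^{cd}}$ training examples. This holds even for boosters that repeat and relabel examples (Theorem 3.2). The limit on the data cannot be dropped (Proposition 3.4).

(c) For large $d$ and small $\gamma$, we locate the lesson length below which weighted votes can no longer reach arbitrarily small error (Theorem 3.3). A vote of small committees still can.

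Under these conditions, and ignoring factors polynomial in $1/\gamma$ and logarithmic factors, the worst case is as follows.

| Lesson length | Learners needed | Is a plain vote enough? |
|---|---|---|
| $m<d$ | no number suffices | no |
| $Cd\le m\le c(d/\gamma)\ln(1/\gamma)$ | $(1/\gamma)^{\Theta(d)}$ | no |
| $C(d/\gamma)\ln(1/\gamma)\le m\le cd/\gamma^2$ | $(d/(\gamma^2m))^{\Theta(d)}$ | yes |
| $m\ge Cd/\gamma^2$ (known) | $O(1)$ per round | yes |

**Related work:** Sampled Boosting (da Cunha et al., 2025a), building on Karbasi & Larsen (2024), uses subsamples of size $O((d+\ln(1/\gamma))/\gamma^2)$. The work closest to ours is that of Hanneke et al. (2025) on data selection. Using $\epsilon$-nets, they show that for a fixed VC class there *exist* $m$ examples on which an error minimizer has excess error $O((\ln m)/m)$, and that this rate can be tight. The scale $(d/\gamma)\ln(1/\gamma)$ comes from the same phenomenon. Their result does not address how many trials are needed to find the examples when the class is unknown. Their lower bound concerns one rule and does not cover votes.

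Several of our tools have precedents. Changes of measure between subsamples are used in parallel boosting (Lyu et al., 2024; da Cunha et al., 2024), and Karbasi & Larsen (2024) conceal a good rule behind random ones. Mineiro & Karampatziakis (2013) subsample with the help of a pilot rule, favoring its mistakes. We favor its successes, in order to create a margin condition of the kind that gives fast rates (Massart & Nédélec, 2006). Our committees adapt the idea of boosting on the examples that the best rule gets right and enumerating the possibilities (David et al., 2016; da Cunha et al., 2025b). To our knowledge, the tilting procedure and the trade-off in $\Lambda$ are new.

**Applications:** Proposition 2.2 is a data selection method for any black-box error minimizer with limited input size, and it needs no weak-learning assumption. It also suggests that short lessons should overrepresent examples that an earlier learner classified correctly. This resembles the finding that people benefit from idealized training data (Giguère & Love, 2013). We report no experiments, and our constants are too large to say anything about 5 versus 20 examples.

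## 2. Boosting Learners with Short Lessons

We describe the learners, state the known results we use, and then present and analyze the algorithm.

**Learners:** Let $D=\{(x_i,y_i)\}_{i=1}^N$ be the training set, with $y_i\in\{\pm1\}$. Let $H$ be a class of *rules* $h:X\to\{\pm1\}$ of VC dimension at most $d$, where $d\ge1$. Write $A_h=\{i:h(x_i)=y_i\}$. The *edge* of $h$ under a distribution $\mu$ on $D$ is $\mu(A_h)-1/2$. The *edge assumption* says that under every $\mu$ some rule has edge at least $\gamma$, where $0<\gamma\le1/4$.

A *lesson* is a set of at most $m$ of the $N$ examples. Given a lesson, a learner returns a rule of $H$ with the fewest mistakes on it. Ties are broken arbitrarily, perhaps differently on each call. The booster knows $d,\gamma,m$ and can evaluate the rules it receives, but it does not know $H$. Each call uses one learner. We count calls and do not count computation.

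**Standard tools:** We use Sauer's lemma and four further facts.

*Fact 1 (Li et al., 2001).* There is a constant $C_0\ge1$ with the following property. Let $\mathcal R$ be a family of sets of VC dimension at most $d$, and let $p,\theta\in(0,1/2]$. Let $\hat\nu$ be the empirical distribution of at least $C_0d\ln(1/p)/(\theta^2p)$ independent draws from $\nu$. Then, with probability at least $7/8$,
$$|\hat\nu(R)-\nu(R)|\le\theta(\nu(R)+p)\quad\text{for all }R\in\mathcal R .$$

*Fact 2 (Haussler, 1995).* Put $\rho(h,h')=\mu(A_h\triangle A_{h'})$. For $0<r\le1$, a subset of $H$ with pairwise distances greater than $r$ has size at most $e(d+1)(2e/r)^d$.

*Fact 3 (smooth boosting; Barak et al., 2009).* There is a booster that runs for $T=O(\gamma^{-2}\ln(1/\epsilon))$ rounds and uses only distributions with $\mu_t(i)\le1/(\epsilon N)$. If in every round it receives a classifier with edge at least $\gamma/2$ under $\mu_t$, then their majority vote has training error at most $\epsilon$.

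*Fact 4 (Cauchy–Schwarz).* For product distributions $P=\prod_jP_j$ and $Q=\prod_jQ_j$ and any event $E$,
$$P(E)^2\le Q(E)\prod_j\big(1+\chi^2(P_j\|Q_j)\big)\le Q(E)\exp\Big(\sum_j\chi^2(P_j\|Q_j)\Big).$$

**Proposed algorithm:** Algorithm 1 runs the smooth booster and spends many lessons on each round. For $0<\tau\le1$, define the *tilt* of $\mu$ toward $h$ by
$$\mu_{h,\tau}(i)=\mu(i)\,\frac{1+\tau\mathbf 1[i\in A_h]}{Z_h},\qquad Z_h=1+\tau\mu(A_h).$$
A lesson tilted toward the best rule $g$ makes $g$ stand out. We do not know $g$, but a lesson tilted toward a nearby rule sometimes works as well. It then produces a rule nearer still, and we repeat.

For TILT, put $C_1=648C_0$ and $\tau_k^2=C_1dk2^k/m$. Let $K$ be the least positive integer with $K2^{-K}\le\gamma^2m/(C_1d)$.

For COMMITTEE, let $m_0=O(d)$ be the number of draws required by Fact 1 when $p=\theta=1/4$. Let $\kappa=O(\ln(1/\gamma))$ be the least odd integer with $(25/32)^{\kappa/2}\le\gamma/2$.

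> **Algorithm 1** ShortBoost
>
> For $t=1,\dots,T$, obtain $\mu_t$ from the smooth booster. Give it TILT$(\mu_t,\delta/T)$ if $m\ge C(d/\gamma)\ln(1/\gamma)$, and COMMITTEE$(\mu_t,\delta/T)$ otherwise. Return the majority vote.
>
> **function** TILT$(\mu,\delta)$
> 1. Let $L_0$ contain the rule returned on some one-example lesson.
> 2. For each stage $k=1,\dots,K$:
>    - For each $h\in L_{k-1}$, repeat $\lceil4e^{2C_1dk}\ln(K/\delta)\rceil$ times: draw $m$ examples independently from $\mu_{h,\tau_k}$ and, if they are distinct, teach them to a learner.
>    - Let $L_k$ be a maximal subset of this stage's rules with pairwise $\rho$-distances greater than $2^{-k-1}$.
> 3. Return the rule with the largest edge among all those received.
>
> **function** COMMITTEE$(\mu,\delta)$
> 1. Teach $\kappa$ batches of $\lceil2^{\kappa m_0+1}\ln(\kappa/\delta)\rceil$ lessons. Each lesson consists of $m_0$ independent draws from $\mu$, with duplicates deleted.
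> 2. Among the majority votes of one rule from each batch, return the one with the largest edge.

**Sampling:** Fix $\mu$, and let $g\in H$ maximize $\mu(A_g)$. One tilted lesson has a fair chance of moving closer to $g$.

**Proposition 2.1** *Suppose that $\max_i\mu(i)\le1/(4m^2)$, that $\tau_k\le1$, and that $h\in H$ satisfies $\rho(h,g)\le2^{1-k}$. Draw $m$ examples independently from $\mu_{h,\tau_k}$. With probability at least $\frac14e^{-2C_1dk}$, they are distinct and every rule $h'$ with the fewest mistakes on them satisfies*
$$\rho(h',g)\le2^{-k-1},\qquad \mu(A_g)-\mu(A_{h'})\le\tau_k2^{-k}/9 .$$

*Proof.* Write $\tau=\tau_k$, $\theta=\tau/6$ and $p=2^{-k}/6$. We first draw from $P=\mu_{g,\tau}$.

Since $\ln(1/p)\le3k$, the choice of $C_1$ gives $m\ge C_0d\ln(1/p)/(\theta^2p)$. The families $\{A_g\setminus A_{h'}\}_{h'\in H}$ and $\{A_{h'}\setminus A_g\}_{h'\in H}$ have VC dimension at most $d$. Let $E$ be the set of sequences of $m$ distinct examples on which the conclusion of Fact 1, with $\nu=P$, holds for both families. Since $P(i)\le1/(2m^2)$, a repetition has probability at most $1/4$. Hence $P^m(E)\ge1/2$.

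Take a sequence in $E$ and a minimizer $h'$. Put $a=\mu(A_g\setminus A_{h'})$ and $b=\mu(A_{h'}\setminus A_g)$, so that $a\ge b$. Under $P$ these two sets have masses $(1+\tau)a/Z_g$ and $b/Z_g$. The lesson contains no more examples from the first set than from the second. Therefore
$$(1-\theta)(1+\tau)a-(1+\theta)b\le2\theta pZ_g\le4\theta p .$$
The left side is at least $(a-b)+(\tau-3\theta)a$, so
$$(a-b)+\tau a/2\le2\tau p/3 .$$
This gives $a-b\le\tau2^{-k}/9$ and $\rho(h',g)\le2a\le8p/3\le2^{-k-1}$.

It remains to bound the probability of $E$ when we draw from $Q=\mu_{h,\tau}$. Let $\phi=(1+\tau\mathbf 1_{A_g})/(1+\tau\mathbf 1_{A_h})$. Then $P/Q=\phi/\mathbb E_Q\phi$, and $\mathbb E_Q\phi=Z_g/Z_h\ge1$. Thus
$$\chi^2(P\|Q)\le\mathrm{Var}_Q(\phi)\le\mathbb E_Q(\phi-1)^2\le\tau^2\rho(h,g)\le2C_1dk/m .$$
Fact 4 gives $Q^m(E)\ge\frac14e^{-2C_1dk}$. ∎

**Analysis:** We treat the two subroutines in turn. Let $\epsilon,\delta\in(0,1/2)$.

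**Proposition 2.2** *Let $m\ge C(d/\gamma)\ln(1/\gamma)$ and $\max_i\mu(i)\le1/(4m^2)$. Then TILT makes at most $\Lambda^{O(d)}\ln(1/\delta)$ calls. With probability at least $1-\delta$, it returns a rule $h$ with $\mu(A_h)\ge\mu(A_g)-\gamma/2$.*

*Proof.* Here $m\ge d/\gamma$, so $d/(\gamma^2m)\le\Lambda\le1/\gamma$. Since $k2^{-k}\le2^{1-k/2}$ for all $k\ge1$, we have $K\le\lceil2\log_2(2C_1\Lambda)\rceil=O(\ln\Lambda)$.

We check that $\tau_K\le1$, which implies $\tau_k\le1$ for all $k\le K$. If $K=1$, then $\tau_K^2=2C_1d/m\le1$. Otherwise the minimality of $K$ gives $2^K<2KC_1d/(\gamma^2m)$. Hence
$$\tau_K^2<2\big(C_1dK/(\gamma m)\big)^2,$$
which is at most $1$ for large $C$, because $K=O(\ln(1/\gamma))$.

Suppose that $L_{k-1}$ contains a rule within distance $2^{1-k}$ of $g$, as $L_0$ does. By Proposition 2.1, except with probability $\delta/K$, stage $k$ receives a rule $h'$ satisfying both conclusions of that proposition. By maximality, some member of $L_k$ is within $2^{-k-1}$ of $h'$, and hence within $2^{-k}$ of $g$. So all stages succeed with probability at least $1-\delta$. The last stage then receives a rule whose accuracy is within $\tau_K2^{-K}/9\le\gamma/9$ of that of $g$.

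By Fact 2, $|L_k|\le2^{O(dk)}$. The number of calls is therefore at most $2^{O(dK)}\ln(1/\delta)=\Lambda^{O(d)}\ln(1/\delta)$. ∎

**Proposition 2.3** *Let $m\ge m_0$ and $\mu(A_g)\ge1/2$. Then COMMITTEE makes at most $(1/\gamma)^{O(d)}\ln(1/\delta)$ calls. With probability at least $1-\delta$, its output has accuracy at least $\mu(A_g)-\gamma/2$.*

*Proof.* We exhibit one good committee, choosing its members batch by batch. After $t<\kappa$ choices, let $e_t(i)$ count the chosen rules that are wrong on example $i$. Give each $i\in A_g$ the weight $\mu(i)2^{e_t(i)}$. Let $\nu_t$ be the distribution on $A_g$ proportional to these weights. The total weight is at least $1/2$, so $\nu_t\le2^\kappa\mu$.

Consider the sequences in $A_g^{m_0}$ that contain a mistake of every rule whose $\nu_t$-error exceeds $1/4$. By Fact 1, they have probability at least $1/2$ under $\nu_t^{m_0}$. Hence they have probability at least $2^{-\kappa m_0-1}$ under $\mu^{m_0}$. So the next batch includes such a sequence, except with probability $\delta/\kappa$.

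On that lesson $g$ makes no mistakes, so neither does the returned rule. Its $\nu_t$-error is therefore at most $1/4$, and we choose it. The total weight grows by a factor of at most $5/4$.

After $\kappa$ choices, the examples of $A_g$ on which the majority errs have $\mu$-mass at most $(5/4)^\kappa2^{-\kappa/2}\le\gamma/2$. The bound on calls follows from $\kappa m_0=O(d\ln(1/\gamma))$. ∎

**Theorem 2.4** *Suppose that the edge assumption holds, $m\ge Cd$, and $N\ge4m^2/\epsilon$. With probability at least $1-\delta$, ShortBoost has training error at most $\epsilon$. It makes at most*
$$\Lambda^{O(d)}\,T\ln(T/\delta)\ \text{ calls},\qquad T=O(\gamma^{-2}\ln(1/\epsilon)).$$
*If $m\ge C(d/\gamma)\ln(1/\gamma)$, its output is a plain majority vote of $T$ returned rules.*

*Proof.* Fact 3 gives $\mu_t(i)\le1/(4m^2)$. By Propositions 2.2 and 2.3, every round has edge at least $\gamma/2$, except with total probability $\delta$. Fact 3 then bounds the error.

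When COMMITTEE is used, $m<C(d/\gamma)\ln(1/\gamma)\le Cd\gamma^{-3/2}$. Then $\Lambda\ge\max\{2,\gamma^{-1/2}/C\}$, so $(1/\gamma)^{O(d)}\le\Lambda^{O(d)}$. ∎

**Remark:** The output is a fixed Boolean function of at most $T\kappa$ rules. For an independent sample, the VC bound therefore gives test error at most $2\epsilon$ with high probability once $N$ also exceeds a polynomial in $d$, $1/\gamma$ and $1/\epsilon$.

## 3. Hard Tasks and Results

We first fix the setting for the lower bounds. We then give two hard tasks and examine the role of the amount of data.

### 3.1. Setup

A *valid task* consists of a finite domain $X$, a target $f:X\to\{\pm1\}$, a class $H$ of VC dimension at most $d$, and a learner that minimizes mistakes over $H$. Under every distribution on $X$, some rule must have edge at least $\gamma$. Training and test points are independent and uniform on $X$.

In the lower bounds, a lesson may be *any* sequence of at most $m$ points of $X$ with any labels.

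The case $m<d$ is immediate. Let $H$ consist of a uniformly random $f$ together with all functions that equal $+1$ on at most $d-1$ points. The learner can answer with the majority label on each point of the lesson and $-1$ elsewhere. This reveals nothing about $f$ on unseen points.

Both tasks below use sparse random rules, as in the $\epsilon$-net lower bound of Komlós et al. (1992).

**Lemma 3.1** *Take $n$ independent random $\pm1$-valued functions on $M$ points. Suppose each has a designated rare value, which it takes throughout any given set $S$ with probability at most $q^{|S|}$. Then they shatter some set of $2s$ points with probability at most $M^{2s}\big(n(4q)^s\big)^{2^s}$.*

*Proof.* Fix $2s$ points. A given function splits them evenly with probability at most $\binom{2s}{s}q^s\le(4q)^s$. Shattering requires at least $\binom{2s}{s}\ge2^s$ of the functions to do so. Take a union bound over the points and over sets of $2^s$ functions. ∎

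### 3.2. Results

#### 3.2.1. Hidden Rule Task

Here the informative rules almost never beat a large supply of uninformative ones.

**Theorem 3.2** *Let $d\ge1/c$, $\Lambda\ge1/c$ and $1\le N\le\Lambda^{2^{cd}}$. Consider any randomized booster that has $N$ training examples, makes at most $\gamma\Lambda^{cd}$ calls, and outputs an arbitrary classifier. On some valid task its expected test error is at least $0.4$.*

*Proof.* Let $X$ have $M=10N$ points, and let $f$ be uniformly random. A classifier that is independent of the unseen labels has expected error at least $0.45$. If $\gamma\Lambda^{cd}<1$, there are no calls and $H=\{f\}$ suffices.

Otherwise put $U=\Lambda^{cd}$ and $\ell=\ln(100M)$. For small $c$, each of $1/\gamma$, $d$ and $\ell$ is at most $U$. Since $\Lambda>2$, we have $\Lambda=\min\{d/(\gamma^2m),1/\gamma\}$. Set
$$\alpha=2/\Lambda,\qquad s=\lfloor d/2\rfloor,\qquad W=\lceil\Lambda^{s/2}\rceil,\qquad J=\lceil\ell/(4\gamma^2)\rceil .$$
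Then $2\gamma\le\alpha\le1/2$ and $m\gamma^2/\alpha\le d/2$. Also $m,J\le U^3\le\Lambda^{d/6}\le W$.

For each type $\sigma\in\{\pm1\}$, put the following rules in $H$:

- $W$ *decoys*, each equal to $\sigma$ at $x$ with probability $\alpha$;
- $J$ *hidden rules*, each equal to $\sigma$ at $x$ with probability $\alpha+2\gamma\sigma f(x)$.

All values are independent given $f$. The *score* of a rule on a lesson is the number of items it agrees with. The learner returns the first rule of highest score, with the decoys listed first.

*Edge.* Fix $f$ and $x$. The average of $f(x)g(x)$ over the $2J$ hidden rules $g$ has mean $4\gamma$. By Hoeffding's inequality, it is below $2\gamma$ with probability at most $e^{-4J\gamma^2}\le1/(100M)$. So with probability at least $0.99$ it is at least $2\gamma$ at every $x$. In that case every distribution gives some hidden rule edge at least $\gamma$.

*Dimension.* Apply Lemma 3.1 given $f$, with $n\le8\Lambda^{s/2}$ and $q=4/\Lambda$. For large $\Lambda$ we have $n(4q)^s\le\Lambda^{-s/4}$. So the VC dimension reaches $2s$ with probability at most $(M^2\Lambda^{-2^s/4})^s$. For small $c$ this is at most $0.01$, because $M\le\Lambda^{1+2^{cd}}$ and $s\ge d/3$.

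*Decoys score well on every lesson.* Put $\eta=3m\ell/W\le3U^4\Lambda^{-d/6}<1$. For a lesson $S$, let $t_{S,\sigma}$ be the largest integer $t$ such that a random decoy of type $\sigma$ scores at least $t$ with probability at least $\eta$. There are at most $(2M+1)^m\le e^{m\ell}$ lessons. Hence, except with probability $2e^{m\ell}e^{-\eta W}\le0.01$, for every $S$ and $\sigma$ some decoy scores at least $t_{S,\sigma}$.

*Hidden rules rarely score better.* Fix $f$ and $S$. A random decoy of type $\sigma$ scores more than $t_{S,\sigma}$ with probability less than $\eta$. At one point, the $\chi^2$ divergence of a hidden value from a decoy value of the same type is $4\gamma^2/(\alpha(1-\alpha))\le4d/m$. The score depends on at most $m$ points. By Fact 4, a hidden rule of type $\sigma$ scores more than $t_{S,\sigma}$ with probability at most $\sqrt\eta\,e^{2d}$.

*Comparison.* Run the booster against a learner that always returns the first best decoy. The decoys are independent of $f$, so this run has expected error at least $0.45$. Given $f$, its lessons are independent of the hidden rules. The probability that some hidden rule exceeds its threshold on one of these lessons is thus at most
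$$U\cdot2J\sqrt\eta\,e^{2d}\le4\big(e^2\Lambda^{6c-1/12}\big)^d\le0.01$$
for small $c$.

Outside the four exceptional events, the task is valid and the real run coincides with this one. So the expectation of the real error times the indicator of validity is at least $0.41$. Some valid task therefore has expected error at least $0.4$. ∎

Whenever this bound allows at least one call, $1/\gamma\le\Lambda^{cd}$. For large $d$, the permitted $N$ then exceeds any fixed polynomial in $d/\gamma$. So at constant error, Theorems 2.4 and 3.2 apply to a common range of training sets.

#### 3.2.2. Arc Task

The committees of Algorithm 1 cannot be replaced by weights, even negative ones.

**Theorem 3.3** *Let $d\ge1/c$, $\gamma\le c$ and $m\le c(d/\gamma)\ln(1/\gamma)$. There is a valid task on which every classifier $\operatorname{sign}(a_0+\sum_ta_th_t)$, with real coefficients and with rules $h_t$ returned by the learner, has test error at least $\gamma/(d\ln(1/\gamma))$. This holds for any number of calls and training examples.*

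*Proof.* Put $w=\lceil16cd\ln(1/\gamma)\rceil$, $M=2w\lfloor1/(2\gamma)\rfloor$ and $U=\gamma^{-cd}$. For small $c$,
$$\gamma\le w/M\le2\gamma,\qquad m\le M/8,\qquad w\le17\ln U,\qquad M\le\min\{U^2,(d/\gamma)\ln(1/\gamma)\}.$$
Let $X=\mathbb Z_M$, and let $f$ be any target with $\sum_xf(x)=0$. Let $I_1,\dots,I_M$ be the arcs of length $M/2+w$, and let $g_j$ be the rule that is correct exactly on $I_j$. Each point lies in $M/2+w$ arcs. So under every distribution the $g_j$ have average edge $w/M\ge\gamma$.

For each $j$, draw $W=\lceil U^9\rceil$ independent uniform $w$-subsets $R$ of $I_j$. Each gives a *decoy* that is correct exactly on $I_j\setminus R$. Let $H$ consist of the $g_j$ and the decoys.

*Avoidance.* One subset $R$ misses a given set of at most $m$ points with probability at least $(1-2m/M)^w\ge(3/4)^w\ge U^{-6}$. So, except with probability $M2^Me^{-U^3}<1/2$, for every $j$ and every such set, one of the subsets drawn for $j$ misses it.

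*Dimension.* Apply Lemma 3.1 to the indicators of the subsets, with $n\le2U^{11}$, $q=4\gamma$ and $s=\lfloor d/100\rfloor$. For small $c$ we have $n(4q)^s\le\gamma^{s/2}$. So the subsets shatter $2s$ points with probability at most $(U^4\gamma^{2^{s-1}})^s<1/2$.

Fix an outcome that avoids both failures. On any $d$ points, the arcs induce at most $d^2$ patterns. By Sauer's lemma, the subsets induce at most $(50e)^{d/50}\le2^{d/7}$. Hence $H$ induces at most $d^2(2^{d/7}+1)<2^d$ patterns, and its VC dimension is below $d$.

*The learner.* On any lesson, each $g_j$ agrees with one of its decoys. So some decoy minimizes the mistakes, and the learner returns it. Every decoy is correct on exactly $M/2$ points. Consequently $F=a_0+\sum_ta_th_t$ satisfies $\sum_xf(x)F(x)=0$.

If $F\equiv0$, the classifier is constant and has error $1/2$. Otherwise $f(x)F(x)<0$ for some $x$, and the error is at least $1/M$. ∎

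#### 3.2.3. Tasks with Abundant Data

With enough data, a booster can neutralize the rules it has already seen by pairing examples on which they all agree. This shows that Theorem 3.2 needs a limit on $N$. The pairing idea comes from the graph separation booster of Alon et al. (2021).

**Proposition 3.4** *Suppose that the edge assumption holds, $m\ge C(d/\gamma)\ln(1/\gamma)$ and $N\ge4m^2/\epsilon$. Put $a=2^{d+1}/(\epsilon\gamma)$. With $O(a\ln a)$ calls in expectation, a booster can find a Boolean function of returned rules with training error at most $\epsilon$. For an independent sample of size $N\ge a^{C2^d}$, its test error is at most $2\epsilon$ with probability at least $0.99$.*

*Proof.* Partition $D$ into cells according to the predictions of the rules kept so far. For a cell $B$, let $b(B)$ be the number of its examples with the minority label, divided by $N$. If $b=\sum_Bb(B)\le\epsilon$, predict the majority label in each cell and stop.

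Otherwise form a random pair as follows. Choose $B$ with probability $b(B)/b$, and then a uniform positive and a uniform negative example of $B$. Draw $k=\lfloor m/2\rfloor$ independent pairs, and teach them if no example repeats. Keep the returned rule if it *separates* a random pair, meaning that it labels the two members differently, with probability at least $\gamma/2$. The booster can compute this probability.

*Each attempt keeps a rule with probability at least $1/4$.* Let the score of a rule on a pair be its number of correct answers minus one. The score is $\pm1$ if the pair is separated and $0$ otherwise. Apply the edge assumption to a random member of a random pair. It gives a rule $g$ with mean score $u\ge2\gamma$ and separation probability $v\ge u$.

By a Chernoff bound, $g$ separates at least $3vk/4$ of the pairs with probability at least $0.9$. Given this count, its number of positive scores is binomial. With probability at least $1/2$, a binomial variable is at least its mean minus one. So with probability at least $0.45$, the total score of $g$ is at least $3uk/4-2\ge\gamma k$. The returned rule scores no less, and so separates at least $\gamma k$ pairs.

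By Sauer's lemma, the sets of pairs separated by rules have VC dimension $O(d)$. Apply Fact 1 with $p=\gamma/2$ and $\theta=1/2$. Except with probability $1/8$, every rule that separates at least $\gamma k$ of the drawn pairs would be kept. Finally, an example repeats with probability at most $k^2/(\epsilon N)\le1/16$. This proves the claim, since $0.45-1/8-1/16>1/4$.

*Few rules are kept.* For a newly kept rule, let $z(B)$ be the number of examples in $B$ that receive its less frequent prediction on $B$, divided by $N$. A pair from $B$ is separated with probability at most $z(B)/b(B)$. Hence $\sum_Bz(B)\ge\epsilon\gamma/2$. The binary entropy of $p\le1/2$ is at least $2p$, so the entropy of the partition grows by at least $\epsilon\gamma$ bits.

The dual class of $H$ has VC dimension less than $2^{d+1}$ (Assouad, 1983). So $t$ rules create at most $(t+1)^{2^{d+1}}$ cells. It follows that $t\le a\log_2(t+1)$, and at most $t_0=O(a\ln a)$ rules are kept.

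*Test error.* On $N$ points, the Boolean functions of at most $t_0$ rules induce at most $(N+1)^{dt_0}\,2^{(t_0+1)^{2^{d+1}}}$ patterns. The VC bound gives the last assertion. ∎

Take $m=\lceil C(d/\gamma)\ln(1/\gamma)\rceil$, constant $\epsilon$, large $d$ and small $\gamma$. This booster then makes far fewer than $\gamma\Lambda^{cd}$ calls. Data can thus replace learners, but by Theorem 3.2 the amount required is doubly exponential in $d$.
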